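# Lower bounds for online gradient identification of single-input neuro-fuzzy systems with redundant rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Online gradient learning for Gaussian neuro-fuzzy systems is known to converge, under suitable assumptions, when the reciprocals of the widths are trained. This paper studies how slow the convergence can be. A single-input system is trained on sufficiently many noise-free samples of a system with $s\ge3$ fewer rules. Let $\tau_m$ be the sum of the first $m$ learning rates. For every Robbins–Monro schedule avoiding finitely many values, we construct an open set of initial weights from which the parameter error has exact order $\tau_m^{-1/(8s-10)}$, and an initial weight vector from which it has exact order $\tau_m^{-1/(12s-14)}$. The latter is the worst case among bounded runs whose error tends to zero and whose limit satisfies a non-cancellation condition. If the widths themselves are trained and stay away from zero, the corresponding worst case is $\tau_m^{-1/(4s+2)}$. Without the non-cancellation condition, the two worst-case denominators for the distance to the solution set increase by at most four. In this setting, reciprocal widths therefore asymptotically triple the exponent of the identification time.

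*Keywords:* Mamdani fuzzy model; Online gradient learning algorithm; Redundant rules; Lower bound; Łojasiewicz exponent

## 1. Introduction

Gradient learning is a standard way to tune the membership functions and consequents of a neuro-fuzzy system. For Gaussian membership functions, Wu et al. [12] proposed to train the reciprocals of the widths, which removes small denominators from the gradient. Li, Long, Ying and Qiao [8] used this device in an online algorithm, OGLA, and called the algorithm that trains the widths OGLA0. For bounded runs of OGLA they proved that the error converges and the gradient tends to zero. Under a further assumption on the stationary set, the weights converge as well. Their theorem gives no rate.

Rates for descent methods follow from the Łojasiewicz inequality [1,9,10], but they depend on an exponent that has to be found for each model. Redundant units make this exponent degenerate, and their effect on radial basis function networks was studied numerically in [4]. Xu and Du [14] proved that the loss for learning one ReLU neuron with several has order $T^{-3}$, an exponent independent of the number of extra neurons. Gradient methods for overparameterized Gaussian location mixtures are analyzed in [11,16]. The closest result we know with trainable widths is that of Dwivedi et al. [3]. For a symmetric mixture with one extra component, their population EM map contracts by a factor $1-\Theta(\theta^6)$, which gives the rate $m^{-1/6}$. They leave the case of more components open.

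In this paper, we treat the least-squares problem of [8] with one input, noise-free data and any number $s$ of redundant rules. Theorem 1 bounds the convergence time of bounded runs whose error tends to zero. Theorem 2 constructs runs that attain the bounds for limits satisfying a non-cancellation condition. The slowest runs are specific to OGLA. Reciprocal widths turn an infinitely wide rule into a finite point of the weight space, and near that point rules of opposite signs can cancel to very high order.

Several of our tools come from the theory of mixtures. The zero count for sums of Gaussians is due to Kalai, Moitra and Valiant [7], and it is applied to limits of such sums in [17]. The maximal order of cancellation for positive mixtures was conjectured by Ho and Nguyen [6] and established by Zhang and Zhang [15]. Moment matching by Gauss quadrature is classical (cf. [13]), multiscale clustering is used in [5], and slow valleys of degenerate losses are studied in [2]. Our contributions are the sharp gradient inequality, including at infinite width, and the construction of online trajectories that attain it.

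Section 2 fixes the model and the assumptions. Section 3 contains the construction and the theorems, Section 4 gives worked examples, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. The neuro-fuzzy systems

The single-input system of [8] with $n$ rules has output
$$y(x;\mathbf w)=\sum_{i=1}^n u_i\exp\big(-b_i^2(x-c_i)^2\big),\qquad \mathbf w=(\mathbf u,\mathbf c,\mathbf b)\in\mathbb R^{3n}.\tag{1}$$
For samples $\{x^j,o^j\}_{j=0}^{J-1}$, put $E_j=\frac12(y(x^j;\mathbf w)-o^j)^2$ and $E=\sum_jE_j$. OGLA is the iteration
$$\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla E_j(\mathbf w^{mJ+j}),\qquad m\ge0,\quad 0\le j<J.\tag{2}$$
OGLA0 is the same iteration in the variables $(\mathbf u,\mathbf c,\boldsymbol\sigma)$, where $\sigma_i=1/b_i$. We write $\mathbf w_m=\mathbf w^{mJ}$ and $\tau_m=\sum_{l<m}\eta_l$. The points of $Z=\{E=0\}$ are called *solutions*. Gradients and distances are taken in the variables being trained.

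We use the following assumptions.

**(A0)** The outputs are $o^j=\varphi(x^j)$, where the target $\varphi$ has the form (1) with $k\ge1$ rules. Its consequents $\bar u_l$ are nonzero, and its pairs $(\bar c_l,\bar b_l)$ are distinct with $\bar b_l>0$. Moreover, $n=k+s$ with $s\ge1$, the inputs $x^j$ are distinct, and $J\ge2(n+k)$.

**(A1)** The weight sequence is bounded. For OGLA0, the widths are also bounded away from zero.

**(A2)** $\eta_m>0$, $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$.

For OGLA, (A1) and (A2) are the first two assumptions of [8]. We do not use its assumption on the stationary set. Assumption (A0) is in force throughout.

The notation $X\lesssim Y$ means $X\le CY$, with $C$ independent of the varying point or index, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## 3. Slow runs and their convergence analysis

### 3.1. Clusters and the construction

For $z=(\alpha,\beta)\in\mathbb R^2$, let $g_z(x)=\exp(\alpha x+\beta x^2)$. Rule $i$ contributes $A_ig_{z_i}$ to (1), with *amplitude* and *exponent*
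$$A_i=u_i\exp(-b_i^2c_i^2),\qquad z_i=(\alpha_i,\beta_i)=(2b_i^2c_i,\,-b_i^2).\tag{3}$$
This change of variables is a local diffeomorphism where $b_i\ne0$. The residual $f=y-\varphi$ is a sum of $n+k$ terms $A_ig_{z_i}$, of which $k$ are fixed *target terms*. Put
$$\varepsilon=\sqrt{2E},\qquad \Delta(z,z')=|\alpha-\alpha'|+|\beta-\beta'|^{1/2}.$$

The first lemma is a version of the zero count in [7].

**Lemma 1.** *Let $z_1,\dots,z_q$ be distinct, and let $P_1,\dots,P_q$ be real polynomials, not all zero, with $\deg P_i\le2S_i-1$ for positive integers $S_i$. Then $\sum_iP_ig_{z_i}$ has at most $2\sum_iS_i-1$ real zeros, counted with multiplicity. If $\deg P_i\le2S_i-2$ for all $i$, it has at most $2\sum_iS_i-2$.*

At a solution $\mathbf w^*$, partition the $n+k$ terms into *clusters* of equal exponent. By Lemma 1 and (A0), the amplitudes in each cluster sum to zero. The target terms lie in different clusters, each of which contains a rule. Hence every cluster has at most $s+2$ terms.

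The rules with $b_i^*=0$, if there are any, form the *flat cluster*. It contains no target term, so it has at most $s$ terms. Define
$$N(\mathbf w^*)=\begin{cases}2s+2,&\text{if there is no flat cluster},\\ \max\{2s+2,\,6s-6\},&\text{otherwise}.\end{cases}$$

We call $\mathbf w^*$ *regular* if no nonempty proper subset of a cluster has amplitude sum zero. This is the non-cancellation condition mentioned above. Solutions near a regular solution have the same clusters and are regular.

We now describe the construction. For $S\ge3$, put $r=2S-2$. Let $\xi_i$ and $\omega_i>0$, $1\le i\le S-1$, be the nodes and weights of Gauss quadrature for the standard normal law. The quadrature is exact up to degree $r-1$, so
$$-1+\sum_{i=1}^{S-1}\omega_i\exp(\xi_ix-x^2/2)=O(x^r).\tag{4}$$
We use two regular solutions as *base points*. Each has a distinguished cluster $G$, whose terms we number $0,\dots,S-1$.

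* **Base point I** ($S=s+2$). Term $0$ is the first target term. The other terms of $G$ are rules with parameters $(\omega_i\bar u_1,\bar c_1,\bar b_1)$. The remaining $k-1$ rules equal the other target rules.
* **Base point II** ($S=s\ge3$). The terms of $G$ are rules with $b_i=c_i=0$, $u_0=-1$ and $u_i=\omega_i$ for $i\ge1$. The remaining $k$ rules equal the target rules.

A *seed* is a point near a base point with the same amplitudes, the same rules outside $G$, and
$$z_i-z_0=(\chi\xi_i,\,-\chi^2/2),\qquad1\le i\le S-1,\tag{5}$$
for some $\chi>0$. At any point near a base point, we write $z_i-z_0=(a_i,e_i)$ and $t=\|(a_1,\dots,a_{S-1})\|$.

### 3.2. Convergence analysis

Fix a closed complex disc $D$ centered at $0$ and containing the inputs, and let $\|\cdot\|_D$ be the maximum norm on it. The sum of the terms of $f$ in a set $G$ is denoted by $f_G$.

**Lemma 2.** *Consider a sequence of nonzero sums $f=\sum_{i=1}^SA_ig_{z_i}$ with arbitrary real amplitudes and convergent exponents. Partition the indices into groups $G$ with a common limit $z_G$. The following statements hold along a subsequence.*

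*(a) $\|f_G\|_D\lesssim\|f\|_D$, and $f/\|f\|_D$ converges locally uniformly on $\mathbb C$ to a nonzero sum $\sum_GP_Gg_{z_G}$ with $\deg P_G\le2|G|-2$.*

*(b) Suppose that $\Delta(z_i,z_l)\ge\rho$ for all $i\in I$ and $l\notin I$, where $\rho\in(0,1]$ may vary along the sequence. Then $|\sum_{i\in I}A_i|\lesssim\rho^{2-2S}\|f\|_D$.*

For residuals, the limit in (a) cannot vanish at all $J$ inputs, by Lemma 1. Consequently, near any solution,
$$\varepsilon\asymp\max_G\|f_G\|_D.\tag{6}$$

**Lemma 3.** *Near any solution $\mathbf w^*$, we have $\operatorname{dist}(\mathbf w,Z)\lesssim\varepsilon^{1/(N(\mathbf w^*)+1)}$.*

For a cluster $G$ of $\mathbf w^*$ and a nearby point $\mathbf w$, put $\delta_G=\max_{i,l\in G}\Delta(z_i,z_l)$. If $G$ is not flat, put $\kappa_G=\delta_G$. If it is flat, put $B=\max_{i\in G}|b_i|$ and
$$\kappa_G=\begin{cases}\min\{B,\ \delta_G/B^2\},&B>\delta_G^{2/3},\\ \delta_G^{1/3},&B\le\delta_G^{2/3}.\end{cases}$$
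In both flat cases, $\kappa_G\le\delta_G^{1/3}$.

**Lemma 4.** *Near a regular solution $\mathbf w^*$, we have $\varepsilon\gtrsim\delta_G^{2|G|-2}$ whenever $|G|\ge2$, and*
$$E\lesssim\big(\varepsilon+\max_G\kappa_G\big)\|\nabla E\|.\tag{7}$$
*In particular, $\|\nabla E\|\gtrsim E^{1-1/(2N(\mathbf w^*))}$.*

If there is no flat cluster, Lemmas 3 and 4 also hold in the variables of OGLA0, since the change of variables is a local diffeomorphism. The next two lemmas concern the iteration. Write $\ell_m=\|\mathbf w_{m+1}-\mathbf w_m\|$.

**Lemma 5.** *Assume (A2), and fix a compact subset of the domain of either algorithm. There are $C$ and $m_0$ such that, for $m\ge m_0$ and as long as $\mathbf w_m$ lies in this set, the numbers $Y_m=E(\mathbf w_m)\prod_{l\ge m}(1+C\eta_l^3)$ satisfy $E(\mathbf w_m)\le Y_m\le2E(\mathbf w_m)$ and*
$$Y_m-Y_{m+1}\ge\frac{\eta_m}4\|\nabla E(\mathbf w_m)\|^2+\frac{\ell_m^2}{4\eta_m}\ge\frac12\|\nabla E(\mathbf w_m)\|\,\ell_m.\tag{8}$$
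*Also, $\ell_m\lesssim\eta_m\sqrt{E(\mathbf w_m)}$.*

*Suppose further that $\|\nabla E\|\ge E^{1-\theta}/L$ at $\mathbf w_m$ for $m_0\le m_1\le m<m_2\le\infty$, where $0<\theta<1/2$. Then*
$$\sum_{m_1\le m<m_2}\ell_m\le\frac{8L}{\theta}E(\mathbf w_{m_1})^\theta.\tag{9}$$
*If $m_2=\infty$, then $E(\mathbf w_m)\lesssim\tau_m^{-1/(1-2\theta)}$.*

**Lemma 6.** *Assume (A2). Consider OGLA at either base point, or OGLA0 at base point I. There is $m_0$ with the following property. For every sufficiently small ball $U$ around the base point, there is an open set $\mathcal O$ containing all seeds close enough to the base point, such that every run with $\mathbf w_{m_0}\in\mathcal O$ converges to a solution and satisfies*
$$\mathbf w_m\in U,\qquad t>0,\qquad\delta_G\asymp t,\qquad E\asymp t^{2r}\tag{10}$$
*at $\mathbf w_m$ for all $m\ge m_0$. The constants do not depend on $U$ or on the run.*

We first give the upper bounds against which the examples are measured.

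**Theorem 1.** *Assume (A0)–(A2), and consider a run of OGLA or OGLA0 with $E(\mathbf w_m)\to0$. Then $\mathbf w_m$ converges to a solution $\mathbf w_\infty$. Let $N=N(\mathbf w_\infty)$, which equals $2s+2$ for OGLA0.*

*(i) If $\mathbf w_\infty$ is regular, then $\|\mathbf w_m-\mathbf w_\infty\|\lesssim\tau_m^{-1/(2N-2)}$ and $E(\mathbf w_m)\lesssim\tau_m^{-N/(N-1)}$.*

*(ii) In all cases, $\operatorname{dist}(\mathbf w_m,Z)\lesssim\tau_m^{-1/(2N+2)}$.*

**Proof.** Since $E$ is analytic, the Łojasiewicz inequality [10] gives, near each solution, constants $L$ and $\theta\in(0,1/2)$ with $\|\nabla E\|\ge E^{1-\theta}/L$. The accumulation points of the run form a compact set of solutions, so one pair of constants serves for all large $m$. By Lemma 5, the sequence $\mathbf w_m$ has finite length and $E(\mathbf w_m)\lesssim1/\tau_m$. Lemma 3 now gives (ii).

If the limit is regular, Lemma 4 allows $\theta=1/(2N)$ in Lemma 5. This bounds the error, and (9) bounds the remaining length, proving (i). $\square$

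The following theorem is the main result.

**Theorem 2.** *For each training set satisfying (A0), there is a finite set $\Lambda\subset(0,\infty)$ with the following property. Let the learning rates satisfy (A2) and $\eta_m\notin\Lambda$ for all $m$. Then there are runs that satisfy (A1), converge to a regular solution $\mathbf w_\infty$, and obey*
$$\begin{gathered}\operatorname{dist}(\mathbf w_m,Z)\asymp\|\mathbf w_m-\mathbf w_\infty\|\asymp\tau_m^{-1/(2N-2)},\\ E(\mathbf w_m)\asymp\tau_m^{-N/(N-1)},\qquad\|\nabla E(\mathbf w_m)\|\gtrsim\tau_m^{-(2N-1)/(2N-2)}\end{gathered}\tag{11}$$
*as $m\to\infty$, in each of the following cases:*

*(i) $N=2s+2$, for either algorithm, from a nonempty open set of initial weights;*

*(ii) $N=4s-4$ and $s\ge3$, for OGLA, from a nonempty open set of initial weights;*

*(iii) $N=6s-6$ and $s\ge3$, for OGLA, from at least one initial weight vector.*

**Proof.** We make two reductions and then treat the three statements.

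*The initial cycles.* Each update fixes a base point $\mathbf w^*$. Its derivative there is $I-\eta_m\mathbf q_j\mathbf q_j^T$, where $\mathbf q_j=\nabla_{\mathbf w}y(x^j;\mathbf w^*)\ne0$. Let $\Lambda$ consist of the numbers $\|\mathbf q_j\|^{-2}$, for the base points and algorithms in question. Then the first $m_0$ cycles define a local diffeomorphism fixing $\mathbf w^*$. It therefore suffices to find suitable values of $\mathbf w_{m_0}$ arbitrarily close to $\mathbf w^*$. We take them in the set $\mathcal O$ of Lemma 6. The limit is then regular, being close to $\mathbf w^*$.

*A sufficient condition for (11).* Suppose that $\rho$ is Lipschitz near $\mathbf w^*$, vanishes on $Z$ there, and eventually satisfies, along the run,
$$\rho>0,\qquad E\asymp\rho^{2N},\qquad E\lesssim\rho\|\nabla E\|.\tag{12}$$
Then $\|\nabla E\|\gtrsim E^{1-1/(2N)}$, and Lemma 5 gives the upper bounds in (11).

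Put $\rho_m=\rho(\mathbf w_m)$. We have $\rho_m\to0$, and $\rho_{m+1}/\rho_m\to1$ because $\ell_m\lesssim\rho_m^N$. For large $M$, let $m<M$ be the last index with $\rho_m\ge2\rho_M$. Then $m\to\infty$ with $M$, and $\rho_m\le4\rho_M$. By the Cauchy–Schwarz inequality and (8),
$$\rho_M^2\lesssim\Big(\sum_{l=m}^{M-1}\ell_l\Big)^2\le\tau_M\sum_{l=m}^{M-1}\frac{\ell_l^2}{\eta_l}\le4\tau_MY_m\lesssim\tau_M\rho_M^{2N}.$$
Thus $\rho_M\gtrsim\tau_M^{-1/(2N-2)}$. Since $\rho_M\lesssim\operatorname{dist}(\mathbf w_M,Z)$, this and (12) give all the lower bounds in (11).

To verify (12), note that every cluster $G'\ne G$ has two terms and is not flat. By Lemma 4, (10) and $r\ge4$, we have $\varepsilon+\kappa_{G'}\lesssim\varepsilon^{1/2}\lesssim t^2$. Hence
$$E\lesssim(t^2+\kappa_G)\|\nabla E\|.\tag{13}$$

*Proof of Statement (i).* Use base point I and $\rho=t$. Nearby solutions have the same clusters, so $t$ vanishes on them. Since $\kappa_G=\delta_G\asymp t$, (10) and (13) give (12) with $N=r=2s+2$ for every run from $\mathcal O$.

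*Proof of Statement (ii).* Use base point II, so that $r=2s-2$. Put
$$H=|b_0|,\qquad\Gamma=\|(c_i-c_0)_{1\le i<S}\|,\qquad\rho=\min\{H,\Gamma\}.$$
By (3),
$$a_i=2b_0^2(c_i-c_0)-2e_ic_i.\tag{14}$$
At nearby solutions $a_i=e_i=0$, so $\rho=0$ there.

Along a run from $\mathcal O$ we have $e_i=O(t^2)$, and (14) gives $t\asymp H^2\Gamma$. It follows that $B\asymp H$ and $\delta_G\lesssim B^2$. Hence $B>\delta_G^{2/3}$ and $\kappa_G\asymp\rho$. Therefore, uniformly over these runs,
$$E\asymp(H^2\Gamma)^{2r},\qquad E\lesssim\min\{H,\Gamma\}\,\|\nabla E\|.\tag{15}$$

Fix a small $\lambda>0$, and suppose that $H_m<\lambda\Gamma_m$ for some $m\ge m_0$. As long as $\Gamma\ge\Gamma_m/2$, (15) gives $H\lesssim\Gamma_m^{-1/2}E^{1/(4r)}$. Thus (9) applies with $\theta=1/(4r)$ and $L\lesssim\Gamma_m^{-1/2}$. The length traveled, including a possible first step that violates $\Gamma\ge\Gamma_m/2$, is
$$\lesssim\Gamma_m^{-1/2}E(\mathbf w_m)^{1/(4r)}\lesssim H_m<\lambda\Gamma_m.$$
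For small $\lambda$, no such step can occur. Hence $\Gamma$ has a positive limit and $H\to0$. Now (15) gives (12) with $N=2r=4s-4$.

It remains to exhibit such starting points. For $(H,\gamma)$ in a small square $(0,\gamma_0)^2$, put $\chi=H^2\gamma$ and
$$\begin{gathered}(u_0,c_0,b_0)=(-1,0,H),\\ b_i=\sqrt{H^2+\chi^2/2},\qquad c_i=\frac{\chi\xi_i}{2b_i^2},\qquad u_i=\omega_i\exp(b_i^2c_i^2)\quad(i\ge1).\end{gathered}\tag{16}$$
These points are seeds in $\mathcal O$, and $\Gamma\asymp\gamma$. So the open set $\mathcal O\cap\{H<\lambda\Gamma\}$ has points arbitrarily close to the base point.

*Proof of Statement (iii).* Suppose instead that $\Gamma_m<\lambda H_m$ for some $m\ge m_0$. As long as $H\ge H_m/2$, we have $\Gamma\lesssim H_m^{-2}E^{1/(2r)}$. By (9) and (15), the length traveled is $\lesssim\Gamma_m<\lambda H_m$. For small $\lambda$, it follows as before that $H$ has a positive limit.

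Consider two subsets of the square in (16): the parameters whose runs at some time satisfy $H<\lambda\Gamma$, and those whose runs at some time satisfy $\Gamma<\lambda H$. Both are nonempty, and both are open because each iterate depends continuously on the seed. They are disjoint, since $H^2\Gamma\to0$ prevents both limits from being positive.

The square is connected, so some seed belongs to neither set. Its run has $\lambda\le H_m/\Gamma_m\le1/\lambda$ for all $m\ge m_0$. Then (15) gives (12) with $N=3r=6s-6$. $\square$

Statements (i) and (iii) show that Theorem 1(i) is sharp for OGLA0 and, when $s\ge3$, for OGLA. Since (A2) implies $\tau_m\lesssim\sqrt m$, no schedule covered by Theorem 2 guarantees a parameter error $o(m^{-1/(24s-28)})$ for OGLA when $s\ge3$.

## 4. Worked examples

The examples below are exact calculations, not simulations. The target is $\varphi(x)=\exp(-x^2)$.

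**Example 1** (One redundant rule). For $n=2$, the nodes are $\pm1$ and the quadrature weights are $1/2$. A seed at base point I has residual
$$\exp(-x^2)\big[\exp(-\chi^2x^2/2)\cosh(\chi x)-1\big]=-\tfrac1{12}\chi^4x^4\exp(-x^2)+O(\chi^6).$$
Theorem 2(i) gives the rate $\tau_m^{-1/6}$. The exponent agrees with the one for symmetric EM in [3].

**Example 2** (Three wide redundant rules). Take $n=4$ and $\gamma=H$ in (16). The redundant rules have reciprocal widths close to $H$ and centers close to $0$ and $\pm H/2$. Their sum is
$$\exp(-H^2x^2)\big[\exp(-H^6x^2/2)\cosh(H^3x)-1\big]=-\tfrac1{12}H^{12}x^4+O(H^{14}).$$
A parameter error of order $H$ thus produces a training error of order $H^{24}$.

Example 1 of [8] uses four rules and learning rates proportional to $m^{-0.6}$. With these choices, our target, and rates outside $\Lambda$, some run of OGLA has parameter error of exact order $m^{-1/55}$.

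**Example 3** (Dependence on $s$). An entry $\nu$ in the table stands for the rate $\tau_m^{-1/\nu}$ of $\operatorname{dist}(\mathbf w_m,Z)$. The worst cases and the bounds refer to the runs of Theorem 1.

| | General $s\ge3$ | $s=3$ | $s=5$ | $s=10$ |
|---|---|---|---|---|
| OGLA0, worst case over regular limits | $4s+2$ | 14 | 22 | 42 |
| OGLA0, bound for all limits | $4s+6$ | 18 | 26 | 46 |
| OGLA, attained on an open set | $8s-10$ | 14 | 30 | 70 |
| OGLA, worst case over regular limits | $12s-14$ | 22 | 46 | 106 |
| OGLA, bound for all limits | $12s-10$ | 26 | 50 | 110 |

For $s\ge5$, an open set of OGLA runs approaches the solution set more slowly than every OGLA0 run covered by Theorem 1.

## 5. Conclusion

For noise-free single-input identification, we have determined the worst convergence rate to a regular solution for both parametrizations of the widths. The exponent of the identification time is $4s+2$ for OGLA0 and, when $s\ge3$, $12s-14$ for OGLA. In particular, assumptions (A1) and (A2) of [8] cannot yield a power rate for the weights whose exponent is independent of the number of rules. Reciprocal widths remove small denominators, but they also create more degenerate solutions at infinite width.

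For limits that are not regular, our bounds leave a gap of four in these exponents. We have not estimated the size of the slow open sets, and the results do not cover noisy data or OGLA0 runs whose widths tend to zero or infinity.

## Appendix

To prove an estimate near a point, it suffices to show that every sequence tending to that point has a subsequence on which the estimate holds with some constant. We pass to such subsequences without further notice.

**Proof of Lemma 1.** Discard the zero polynomials and use induction on $q$, the case $q=1$ being clear. Let $F=\sum_iP_ig_{z_i}$. After dividing by a suitable $g_{z_i}$ and renumbering, we may assume that $z_q=0$ and all $\beta_i\ge0$. By Rolle's theorem, an operator $d/dx-a$ with $a$ real lowers the number of real zeros by at most one.

If all $\beta_i=0$, differentiate $2S_q$ times. This removes the last term and preserves the other degrees, so the induction hypothesis applies.

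Otherwise, the terms with $\beta_i>0$ sum to $\int\exp(xv)p(v)\,dv$, where
$$p=\sum_{\beta_i>0}P_i(-d/dv)\,\phi_i$$
and $\phi_i$ is the normal density with mean $\alpha_i$ and variance $2\beta_i$. The function $p$ has the form in the lemma, with fewer terms and unchanged degrees. By induction, it changes sign at points $v_1,\dots,v_d$ with $d\le2\sum_{\beta_i>0}S_i-1$. Put
$$Q(v)=\prod_{\beta_i=0}(v-\alpha_i)^{2S_i}\prod_{l=1}^d(v-v_l).$$
Then $Q(d/dx)F=\int\exp(xv)Q(v)p(v)\,dv$. This has no real zero, since $Qp$ has constant sign and is not identically zero. Hence $F$ has at most $\deg Q\le2\sum_iS_i-1$ zeros.

For the last assertion, apply this bound to $xF$. $\square$

**Proof of Lemma 2.** We use induction on $S$. The case $S=1$ is immediate. Note that (b) also holds for a sum that vanishes identically, by Lemma 1.

Suppose first that there are at least two groups. Apply the induction hypothesis to each nonzero $f_G$. Then $f/\max_G\|f_G\|_D$ converges to a sum of the required form, which is nonzero by Lemma 1. This proves (a). Adding the estimates for the sets $I\cap G$ proves (b).

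Suppose next that there is one group, and put $\delta=\max_i\Delta(z_i,z_1)\to0$. The case $\delta=0$ is immediate. Otherwise write $f(x)=g_{z_1}(x)F(\delta x)$. The exponents of $F$ are $((\alpha_i-\alpha_1)/\delta,(\beta_i-\beta_1)/\delta^2)$, and they have at least two distinct limits. By the first case and Lemma 1, $F/\|F\|_D$ has a limit that vanishes at $0$ to order at most $2S-2$.

Hence some Taylor coefficient of $F(\delta x)$ of degree at most $2S-2$ has size $\gtrsim\delta^{2S-2}\|F\|_D$. The terms of higher degree sum to $O(\delta^{2S-1}\|F\|_D)$ on compact sets. This proves (a) and gives $\|F\|_D\lesssim\delta^{2-2S}\|f\|_D$.

If $I$ contains all indices, its amplitude sum is $f(0)$ and (b) is clear. If $I$ is nonempty and proper, then $\rho\le2\delta$, and the first case applied to $F$ gives
$$\Big|\sum_{i\in I}A_i\Big|\lesssim\Big(\frac{\rho}{2\delta}\Big)^{2-2S}\|F\|_D\lesssim\rho^{2-2S}\|f\|_D.\qquad\square$$

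**Proof of Lemma 3.** Assume $\varepsilon>0$, and put $\lambda=\varepsilon^{1/(N(\mathbf w^*)+1)}$. For a cluster $G$, let $\rho=\lambda^3$ if $G$ is flat and $\rho=\lambda$ otherwise. Join two terms of $G$ when their $\Delta$-distance is less than $\rho$. Each connected component $I$ has diameter $O(\rho)$. By Lemma 2(b), (6) and the bounds on cluster sizes,
$$\Big|\sum_{i\in I}A_i\Big|\lesssim\rho^{2-2|G|}\varepsilon\le\lambda.$$
In particular, $I$ cannot consist of a target term alone.

We can give the terms of $I$ a common exponent by changing the weights by $O(\lambda)$. If $G$ is not flat, this follows because (3) is a local diffeomorphism. Here we choose the target exponent if $I$ contains a target term.

If $G$ is flat, then $|b_i^2-b_l^2|\lesssim\lambda^6$ and $|\alpha_i-\alpha_l|\lesssim\lambda^3$ on $I$. If some $|b_i|\le\lambda$, all the $b_l$ in $I$ are $O(\lambda)$, and we set them to zero. Otherwise $\big||b_i|-|b_l|\big|\lesssim\lambda^5$, and
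$$2b_i^2(c_l-c_i)=\alpha_l-\alpha_i-2(b_l^2-b_i^2)c_l$$
gives $|c_l-c_i|\lesssim\lambda$. We then equalize the values $|b_l|$ and the centers.

The amplitude sum of $I$ is still $O(\lambda)$, and we cancel it by changing one consequent. Doing this for every component produces a solution within distance $O(\lambda)$. $\square$

**Proof of Lemma 4.** Let $\mathbf w\to\mathbf w^*$. At nearby solutions all $\delta_G$ vanish, so we may assume $\varepsilon>0$. For each cluster we find a velocity of its rules, of norm $\lesssim\varepsilon+\kappa_G$ in the weight space, along which
$$\dot f_G=f_G+o(\varepsilon)\quad\text{on }D.\tag{17}$$
We call this norm the *cost*. The sum $\mathbf v$ of these velocities satisfies $\nabla E\cdot\mathbf v=\varepsilon^2(1+o(1))$, which proves (7).

*Step 1: Taylor coefficients.* Fix $G$ and write $\delta=\delta_G$. Choose a reference term $0$: the target term if there is one, a rule with least $|b_i|$ if $G$ is flat, and any term otherwise. With $(a_i,e_i)=z_i-z_0$, write
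$$f_G=g_{z_0}M,\qquad M(x)=\sum_{i\in G}A_i\exp(a_ix+e_ix^2)=\sum_{j\ge0}M_jx^j,$$
where
$$M_j=\sum_{i\in G}A_i\sum_{l+2l'=j}\frac{a_i^le_i^{l'}}{l!\,l'!}.\tag{18}$$
For each fixed $j$, we have $|M_j|\lesssim\delta^j$. Also $|M_j|\lesssim\varepsilon$, by (6) and Cauchy's estimate.

Changing the amplitude of one rule at speed $M_0$ costs $O(\varepsilon)$ and contributes $M_0g_{z_0}+o(\varepsilon)$ to $\dot f_G$. This settles the case $\delta=0$. From now on $\delta>0$, and all further motions keep the amplitudes fixed.

The points $(a_i/\delta,e_i/\delta^2)$ tend to distinct limits $\zeta_0=0,\zeta_1,\dots,\zeta_{q-1}$, where $2\le q\le|G|$. By regularity, the total limiting amplitude $\bar A_l$ at each $\zeta_l$ is nonzero. Put $r=2q-2$. By Lemma 1, the limit $\sum_l\bar A_lg_{\zeta_l}$ of $M(x/\delta)$ vanishes at $0$ to order at most $r$. So $|M_j|\gtrsim\delta^j$ for some $j\le r$, and
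$$\varepsilon\gtrsim\delta^r\ge\delta^{2|G|-2}.$$
This is the first assertion of the lemma. It also shows that $\sum_{j>r}M_jx^j=O(\delta^{r+1})=o(\varepsilon)$ on $D$.

*Step 2: Prescribing the derivatives of the coefficients.* For $l\ge1$, give all terms tending to $\zeta_l$ the exponent velocity $(\delta p_l,\delta^2p_l')$. These terms are rules. For fixed $(p,p')$, the function $\dot M(x/\delta)$ tends to
$$x\sum_{l=1}^{q-1}\bar A_l(p_l+p_l'x)g_{\zeta_l}(x).\tag{19}$$
By Lemma 1, this vanishes at $0$ to order at most $r$ unless $(p,p')=0$. Thus the linear map $(p,p')\mapsto(\dot M_j/\delta^j)_{1\le j\le r}$ on $\mathbb R^r$ has an invertible limit.

Consequently, for any $\mu_1,\dots,\mu_r$ and $h=\max_j|\mu_j|/\delta^j$, there is a motion with
$$|\dot a_i|\lesssim\delta h,\qquad|\dot e_i|\lesssim\delta^2h,\qquad\dot M=\sum_{j=1}^r\mu_jx^j+O(h\delta^{r+1}).\tag{20}$$
The choice $\mu_j=M_j$ has $h\lesssim1$ and gives (17). If $G$ is not flat, (20) costs $O(\delta h)$, which completes that case.

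*Step 3: Costs in the flat cluster.* Here $|a_i|\lesssim B^2$ and $\delta\lesssim B$. Every rule moved in Step 2 has $|b_i|\gtrsim B$. Indeed, if $B/\delta\to\infty$, all rules of $G$ have $b_i^2\ge B^2-\delta^2$. If $B\lesssim\delta$, then $a_i=o(\delta)$, so a moved rule has $b_i^2\ge|e_i|\gtrsim\delta^2$.

By (3), the velocity $(\dot\alpha_i,\dot\beta_i)$ of a rule with $|b_i|\gtrsim B$ costs $O((|\dot\alpha_i|+|\dot\beta_i|)/B^2)$. So (20) costs $O(\delta h/B^2)$, and (17) can be achieved at cost $O(\varepsilon+\delta/B^2)$.

There is a second way to achieve (17). We may assume that each $M_j/\varepsilon$, $1\le j\le r$, converges. If all these limits vanish, the amplitude change suffices. Otherwise let $d$ be the largest index with a nonzero limit, so that $\varepsilon\lesssim|M_d|\lesssim\delta^d$.

Let $V$ be the motion $\dot b_i=b_i/2$, $\dot c_i=0$ on $G$, at fixed amplitudes. It costs $O(B)$ and gives $(\dot a_i,\dot e_i)=(a_i,e_i)$. Its action on the factor $g_{z_0}$ contributes $O(B^2\varepsilon)$ to $\dot f_G$. Its action on the terms of $M$ of degree above $r$ contributes $O(\delta^{r+1})$. Both are $o(\varepsilon)$.

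*Step 4: The case $B>\delta^{2/3}$.* All rules of $G$ have $|b_i|\gtrsim B$. Add to $V$ the motion $\dot a_i=0$, $\dot e_i=e_i$, which costs $O(\delta^2/B^2)=O(B)$. By (18), the combined motion has $\dot M_j=jM_j$.

Divide it by $d$, and add (20) with $\mu_j=(1-j/d)M_j$ for $j<d$ and $\mu_j=0$ otherwise. Then $h\lesssim\varepsilon/\delta^{d-1}\lesssim\delta$, so the correction also costs $O(\delta^2/B^2)$. This gives (17) at cost $O(\varepsilon+B)$. The cheaper of this motion and the first one in Step 3 costs $O(\varepsilon+\kappa_G)$.

*Step 5: The case $B\le\delta^{2/3}$.* The motion $V$ multiplies each monomial in (18) by $l+l'$. This equals $\lceil j/2\rceil$ when $l\le1$, and the monomials with $l\ge2$ are $O(B^4\delta^{j-2})$. Thus
$$\dot M_j=\lceil j/2\rceil M_j+R_j,\qquad|R_j|\lesssim B^4\delta^{j-2}.$$
Divide $V$ by $\lceil d/2\rceil$, and add (20) with
$$\mu_j=\mathbf 1_{j<d}\Big(1-\frac{\lceil j/2\rceil}{\lceil d/2\rceil}\Big)M_j-\frac{R_j}{\lceil d/2\rceil}.$$
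If $d$ is even, the first part vanishes for $j=d-1$ and contributes $O(\varepsilon/\delta^{d-2})=O(\delta^2)$ to $h$. If $d$ is odd, (18) gives $\varepsilon\lesssim|M_d|\lesssim B^2\delta^{d-1}$, and the contribution is $O(B^2)$.

Since $\delta\lesssim B$, in both cases $h\lesssim B^4/\delta^2\le1$. So (17) holds, at cost
$$O(\varepsilon+B+B^2/\delta)=O(\varepsilon+\delta^{1/3}).$$

This proves (7). Finally, Step 1 and the bounds on cluster sizes give $\kappa_G\lesssim\varepsilon^{1/N(\mathbf w^*)}$ for every $G$, which yields the last assertion. $\square$

**Proof of Lemma 5.** On a compact neighborhood of the given set, the gradients $\nabla E_j$ are Lipschitz and satisfy $\|\nabla E_j\|\lesssim\sqrt E$. For large $m$, induction on $j$ gives
$$\|\mathbf w^{mJ+j}-\mathbf w_m\|\lesssim\eta_m\sqrt{E(\mathbf w_m)},\qquad0\le j\le J.$$
Hence $\mathbf w_{m+1}=\mathbf w_m-\eta_m\mathbf d$, where $\|\mathbf d-\mathbf g\|\lesssim\eta_m\sqrt{E(\mathbf w_m)}$ and $\mathbf g=\nabla E(\mathbf w_m)$. Taylor's formula and the identity $2\mathbf g\cdot\mathbf d=\|\mathbf g\|^2+\|\mathbf d\|^2-\|\mathbf d-\mathbf g\|^2$ give, for large $m$,
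$$E(\mathbf w_{m+1})\le(1+C\eta_m^3)E(\mathbf w_m)-\frac{\eta_m}4\big(\|\mathbf g\|^2+\|\mathbf d\|^2\big).$$
Choose $m_0$ so large that also $\prod_{l\ge m_0}(1+C\eta_l^3)\le2$. Then (8) follows.

If $E$ vanishes at some iterate, the run is constant from then on. At the other iterates, concavity and (8) give
$$Y_m^\theta-Y_{m+1}^\theta\ge\theta Y_m^{\theta-1}(Y_m-Y_{m+1})\ge\frac{\theta\ell_m}{4L},$$
and summation proves (9). Similarly, convexity gives
$$Y_{m+1}^{2\theta-1}-Y_m^{2\theta-1}\ge(1-2\theta)Y_m^{2\theta-2}(Y_m-Y_{m+1})\gtrsim\eta_m,$$
which proves the rate. $\square$

**Proof of Lemma 6.** Let $\mathbf w^*$ be the base point, and take $m_0$ from Lemma 5 for a fixed closed ball around it. For $t>0$, define the *shape* $\psi=(a_i/t,e_i/t^2)_{1\le i<S}$. All seeds have the same shape $\psi^*$. Its $S-1$ points are distinct and have negative second coordinates.

*Step 1: The shape is isolated.* Keep the amplitudes of $\mathbf w^*$, and regard $(M_1,\dots,M_r)$ as a function of $(a,e)\in\mathbb R^r$. By (4) and Lemma 1, its value at $\psi^*$ is $(0,\dots,0,\mu)$ with $\mu\ne0$. By the argument following (19), its derivative there is invertible.

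The scaling $(a,e)\mapsto(\lambda a,\lambda^2e)$ multiplies $M_j$ by $\lambda^j$. By local injectivity, all nearby zeros of $(M_1,\dots,M_{r-1})$ are therefore scalings of $\psi^*$. So there is a closed ball $\Psi$ around $\psi^*$ in which $\psi^*$ is the only such zero with $\|a\|=1$.

For a constant $K$ to be chosen, put
$$\mathcal V=\{\mathbf w:\ t>0,\ \psi\in\Psi,\ E\le4Kt^{2r}\}.$$
Near $\mathbf w^*$ in $\mathcal V$, we have $\delta_G\asymp t$, and Lemma 4 gives $E\asymp t^{2r}$. Also $|M_j|/t^j\lesssim\varepsilon/t^j\lesssim t$ for $1\le j<r$. By compactness of $\Psi$,
$$\psi\to\psi^*\quad\text{as }\mathbf w\to\mathbf w^*\text{ in }\mathcal V.\tag{21}$$

*Step 2: The gradient is large in the upper part of $\mathcal V$.* For $\psi\in\Psi$, the vector of values of $M_rx^rg_{z_0}$ at the inputs has norm at most $C_0t^r$. By (4), seeds have $E\le C_1t^{2r}$. Neither constant depends on $K$, so we may fix $K>\max\{8C_0^2,C_1\}$. We claim that
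$$t\|\nabla E\|/E\to\infty\quad\text{as }\mathbf w\to\mathbf w^*\text{ in }\mathcal V\cap\{E\ge Kt^{2r}\}.\tag{22}$$

By (21), the proof of Lemma 4 applies to $G$ with $q=S$ and reference term $0$. Use its amplitude change, together with (20) for $\mu_j=M_j$ ($j<r$) and $\mu_r=0$. Then $h\lesssim t$.

At base point I the cost is $O(t^2)$. At base point II it is $O(t^2/B^2)$, which is $o(t)$ because $t/B^2\lesssim\max_{i\in G}|c_i|\to0$. For the other clusters, (17) costs $O(\varepsilon^{1/2})=O(t^2)$. The total velocity $\mathbf v$ therefore has norm $o(t)$, and
$$\dot f=f-M_rx^rg_{z_0}+o(\varepsilon).$$
Since $C_0t^r\le\varepsilon/4$, we obtain $\nabla E\cdot\mathbf v\ge(3/4-o(1))\varepsilon^2\ge E$. This proves (22).

*Step 3: Invariance.* Let $U$ be small. Let $\mathcal O$ consist of the points of a much smaller open ball around $\mathbf w^*$ at which $t>0$, $\psi\in\operatorname{int}\Psi$ and $E<Kt^{2r}$. This set is open and contains the seeds near $\mathbf w^*$. By Lemmas 4 and 5, and in particular the length bound (9), a run with $\mathbf w_{m_0}\in\mathcal O$ stays in $U$ and converges to a solution.

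Put $Q_m=Y_m/t_m^{2r}$. We show by induction that $t_m>0$, $\psi_m\in\Psi$ and $Q_m\le4K$, so that $\mathbf w_m\in\mathcal V$. These conditions hold at $m_0$.

If they hold at $m$, then $\ell_m\lesssim t_m^r\le t_m^4$. Hence $t_{m+1}/t_m=1+O(t_m^3)$ and $\psi_{m+1}-\psi_m=O(t_m^2)$. For small $U$, this and (21) give $t_{m+1}>0$ and $\psi_{m+1}\in\Psi$.

If $Q_m\le2K$, then $Q_{m+1}\le4K$, because $Y_{m+1}\le Y_m$. If $Q_m>2K$, then $E(\mathbf w_m)>Kt_m^{2r}$. Let $L_0$ be a Lipschitz constant of $t$. For small $U$, (8), (22) and Bernoulli's inequality give
$$\frac{Y_{m+1}}{Y_m}\le1-\frac{\|\nabla E(\mathbf w_m)\|\,\ell_m}{4E(\mathbf w_m)}\le1-\frac{2rL_0\ell_m}{t_m}\le\Big(\frac{t_{m+1}}{t_m}\Big)^{2r}.$$
Thus $Q_{m+1}\le Q_m$. The run therefore stays in $\mathcal V$, and (10) follows from Step 1. $\square$
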